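# Undecidability of the Stopping Problem for a Self-Adaptive Proximal Split Feasibility Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The self-adaptive algorithm of Zhu and Yao is studied in exact arithmetic, with constant parameters $\vartheta,\tau$ such that $\lambda=\vartheta\tau/2$ is rational. For each $\lambda\in[1,2)$, a fixed system of linear inequalities is constructed on which it is undecidable whether the minimum-norm version of the algorithm stops from a given rational point. For $0<\lambda\le2$ and polyhedral cones with an interior solution, the stopping problem of this version is undecidable exactly when $1\le\lambda<2$. For the viscosity version with a suitable linear contraction, it is undecidable for every $\lambda\in(0,2)$.

**Keywords:** proximal split feasibility problem; self-adaptive stepsize; finite termination; undecidability

**MSC:** 47J25; 90C25; 03D35

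## 1. Introduction

Let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] is to find $x$ with

$$x\in\mathcal C\quad\text{and}\quad\mathcal Ax\in\mathcal Q.\tag{1}$$

In its proximal form, $\mathcal C$ and $\mathcal Q$ are the sets of minimizers of proper, convex, lower semi-continuous functions $\varphi$ and $\psi$. We write $\Gamma$ for the solution set of (1) and assume that it is nonempty. For $\epsilon>0$, put

$$g(x)=\tfrac12\|(I-\mathrm{prox}_{\epsilon\psi})\mathcal Ax\|^2,\qquad h(x)=\tfrac12\|(I-\mathrm{prox}_{\epsilon\varphi})x\|^2,$$

$$v(x)=\mathcal A^*(I-\mathrm{prox}_{\epsilon\psi})\mathcal Ax+(I-\mathrm{prox}_{\epsilon\varphi})x.$$

López et al. [2] solved (1) with a stepsize of Polyak's type [3], which does not involve $\|\mathcal A\|$. Moudafi and Thakur [4] and Shehu and Iyiola [5] carried this idea over to the proximal form. Zhu and Yao [6] observed that the step in [5] is undefined where $v$ vanishes, and they placed a stopping test before it. We state their algorithm with constant parameters $\vartheta,\tau$ and with the identity as its strongly positive operator. Here $f$ is a contraction and $\{\zeta_n\}\subset[0,1)$.

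**Algorithm 1.**

1. Choose $x_0\in\mathcal H_1$ and put $n=0$.
2. Form $y_n=\zeta_nf(x_n)+(1-\zeta_n)x_n$.
3. If $v(y_n)=0$, stop.
4. Otherwise put
$$x_{n+1}=y_n-\vartheta\tau\,\frac{g(y_n)+h(y_n)}{\|v(y_n)\|^2}\,v(y_n),$$
increase $n$ by one and return to Step 2.

The ranges allowed in [6] are $0<\vartheta<1$ and $0<\tau<4$, so $\lambda=\vartheta\tau/2$ runs over $(0,2)$. The choice $f=0$ is the minimum-norm version.

**Remark 1.** The convergence theorem of [6] assumes that Step 3 never stops the run. This assumption affects the output. An infinite run tends to the solution selected by $f$, whereas a finite run returns the first solution that it meets. It is natural to ask whether the assumption can be checked from the data.

Earlier work on finite termination gives sufficient conditions. Motzkin and Schoenberg [7] and Goffin [8] treated the relaxation method for linear inequalities. Perturbed or overrelaxed steps yield termination under interiority conditions; see [9–12]. In another direction, piecewise linear maps can simulate Turing machines [13,14]. Online gradient descent can encode polynomial-space computations [15], and gradient descent on a specially designed loss can trace a Turing machine [16]. These simulations do not apply to Algorithm 1. Its direction is the gradient of one fixed convex function, and its step length depends nonlinearly on the whole iterate.

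In this paper, we show that the assumption in Remark 1 cannot be checked by any algorithm, even for fixed finite-dimensional polyhedral data. For rational $\lambda\in[1,2)$ and $f=0$, this happens for a system $\mathcal Ax\le0$ (Theorem 1). For every rational $\lambda\in(0,2)$, it happens under Slater's condition with a suitable linear $f$ (Theorem 2). For polyhedral cones with an interior solution and $f=0$, the range $[1,2)$ is exact within $(0,2]$ (Corollary 1). We know of no earlier undecidability result for a stepsize of this type.

## 2. Preliminaries

From now on the spaces are Euclidean, $\mathcal C$ and $\mathcal Q$ are closed convex cones, and $\varphi,\psi$ are their indicator functions. The proximity operators are then projections, and $\Gamma$ is a closed convex cone. We use the following notation.

- $t_+=\max\{t,0\}$, applied to vectors coordinatewise.
- $K^\circ$ is the polar of a cone $K$.
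- Vectors in $\mathbb R^3$ are indexed by $0,1,2$, and $\mathbf 1=(1,1,1)^\top$.
- A *hinge sum* is a finite sum of functions $\alpha\langle a,\cdot\rangle_+^2$, with $\alpha\ge0$ and $a$ rational.

**Lemma 1.** [17] *Let $K$ be a closed convex cone. Then $p=\mathrm{proj}_K(u)$ if and only if $p\in K$, $u-p\in K^\circ$ and $\langle p,u-p\rangle=0$.*

For $0<\lambda\le2$, define $Tx=x$ if $v(x)=0$, and otherwise

$$Tx=x-\lambda\frac{\langle v(x),x\rangle}{\|v(x)\|^2}v(x).\tag{2}$$

**Lemma 2.** *For every $x$ and every $p\in\Gamma$, the following hold.*

- *(i) $\langle v(x),x\rangle=2g(x)+2h(x)$ and $\langle v(x),p\rangle\le0$. Moreover, $v(x)=0$ if and only if $x\in\Gamma$.*
- *(ii) $\langle Tx,p\rangle\ge\langle x,p\rangle$ and $\|Tx-p\|\le\|x-p\|$.*
- *(iii) In Algorithm 1, $x_{n+1}=Ty_n$. If $f$ vanishes at $x_0,\dots,x_n$, then $y_n$ is a positive multiple of $T^nx_0$.*

**Proof.** Part (i) follows from Lemma 1, applied to $\mathcal C$ and $\mathcal Q$. It gives the first inequality in (ii). For $x\notin\Gamma$, it also gives

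$$\|Tx-p\|^2\le\|x-p\|^2-\lambda(2-\lambda)\frac{\langle v(x),x\rangle^2}{\|v(x)\|^2}.$$

Part (iii) follows from (i) and the positive homogeneity of $T$. $\square$

**Lemma 3.** *A positive semidefinite rational quadratic form is a sum of squares of rational linear forms, and it is a hinge sum. Every hinge sum equals $\frac12\|(\mathcal Ax)_+\|^2$ for some rational matrix $\mathcal A$.*

**Proof.** Completing squares writes the form as a combination of squares with positive rational weights. For positive integers $m,n$, the term $(m/n)t^2$ is the sum of $mn$ copies of $(t/n)^2$. The same holds for $t_+^2$. Finally, $t^2=t_+^2+(-t)_+^2$. $\square$

A *two-counter program* acts on two nonnegative integers $k_1,k_2$. It has finitely many labels, including a start label $\ell_0$ and one halting label $H$. Every label other than $H$ carries an instruction of one of two kinds, where $i\in\{1,2\}$.

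- *Increment:* add one to $k_i$ and go to $\ell'$.
- *Test:* if $k_i>0$, subtract one from $k_i$ and go to $\ell'$; otherwise go to $\ell''$.

The program *halts on $k$* if it reaches $H$ from the configuration $(\ell_0,k,0)$.

**Lemma 4.** [18, Chapter 14] *There is a two-counter program for which the set of $k$ on which it halts is undecidable.*

The next lemma will let a gradient choose between two branches. For rational $\delta\in(0,\frac12]$, put

$$D_j=\{r\in\mathbb R^3_+:\ r_l\le\tfrac\delta2\,r_j\text{ for both }l\ne j\}.$$

For $\{j,j',l\}=\{0,1,2\}$ and $u\in\mathbb R^3$, write $s=u_j-u_{j'}$ and define

$$\Psi_{jj'}(u)=(\delta s+u_j)_+^2+(\delta s-u_{j'})_+^2+\tfrac12(\delta s+u_l)_+^2+\tfrac12(\delta s-u_l)_+^2-(2\delta+3\delta^2)s_+^2 .$$

**Lemma 5.** *We have $\nabla\Psi_{jj'}(u)=2u$ on $D_j$, and $\nabla\Psi_{jj'}=0$ on $(-D_j)\cup D_{j'}$. The function $\Psi_{jj'}(u)+8\delta\|u\|^2$ is a hinge sum.*

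**Proof.** On $D_j$ we have $s\ge u_j/2$, so the arguments of all five positive parts are nonnegative. With the positive parts removed, the expression equals $\|u\|^2$. This gives the first claim. On $-D_j$ all five arguments are nonpositive. The same is true on $D_{j'}$, where $s\le-u_{j'}/2$.

For the last claim, write $-s_+^2=(-s)_+^2-s^2$. Since $(2\delta+3\delta^2)s^2\le8\delta\|u\|^2$, Lemma 3 applies. $\square$

## 3. Main Results

Unless stated otherwise, we assume that

- (i) $\Pi$ is a two-counter program;
- (ii) $\lambda\in(0,2)$ is rational, and $\kappa=\lambda-1$.

Both theorems rest on the following simulation. The counters are stored as ratios of three coordinates. The angles between basis vectors are chosen so that the self-adaptive rule produces exactly the step that the program needs.

**Lemma 6.** *Let $\sigma\in[0,1)$ be rational with $\sigma+\kappa\ge0$. There are a rational $M\times N$ matrix $\mathcal A$, a finite union $P\subset\mathbb R^N$ of rational polyhedral cones, rational vectors $z,w$, and a computable sequence of rational points $x^{(k)}$ with the following properties for $\mathcal C=\mathbb R^N$ and $\mathcal Q=\mathbb R^M_-$.*

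- *(a) $\langle v(x),z\rangle<0$ for all $x\in P\setminus\{0\}$.*
- *(b) $w\in\Gamma$, and $w$ is orthogonal to $P$ and to $z$.*
- *(c) If $\Pi$ does not halt on $k$, then $T^nx^{(k)}\in P\setminus\{0\}$ for all $n$, and $T^nx^{(k)}\to0$ at a linear rate.*
- *(d) If $\Pi$ halts on $k$, there is $m\ge1$ such that $T^nx^{(k)}\in P\setminus\{0\}$ for $n<m$ and the next point satisfies*
$$T^mx^{(k)}\in\Gamma\ \text{ if }\sigma=0,\qquad\langle T^mx^{(k)},w\rangle>0\ \text{ if }\sigma+\kappa>0.$$

**Proof.** *Step 1: constants.* Fix a rational $\rho$ with $\sqrt{|\kappa|}<\rho<1$, and put

$$\chi(t)=\frac{t^2-\kappa}{(1-\kappa)t},\qquad c=\chi(\rho).$$

Then $0<c<1$, because $\rho^2>\kappa$ and $(\rho-1)(\rho+\kappa)<0$. Set

$$b=\frac{(1-\rho)(1-c)}4,\qquad\beta=\rho(1-c),\qquad\gamma=c(1-\rho)+b,\qquad\delta=\frac{b^2}{16}.$$

Let $\Delta\ge3$ be one more than twice the number of labels. By continuity, there is a rational $\omega\in(0,1)$ such that

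$$\Delta\,|\chi(\rho\omega)-c|+1-\omega<b.\tag{3}$$

Choose an integer $L\ge2$ with $\eta:=\omega^L\le\delta/2$.

*Step 2: a graph that runs $\Pi$.* We build a directed graph in which each edge $e$ carries a diagonal $3\times3$ matrix $M_e$. A *plain edge* carries $\rho I$. A *$j$-block* is a path of $L$ edges, each carrying the matrix with $\rho\omega$ in position $j$ and $\rho$ in the other two positions. Up to a common positive factor, a $j$-block multiplies coordinate $j$ by $\eta$.

The labels are vertices, and all intermediate vertices below are new.

- For an increment of $k_i$ at $\ell$, join $\ell$ to $\ell'$ by two consecutive $i$-blocks.
- For a test of $k_i$ at $\ell$, put $i'=3-i$. One $0$-block followed by two $i'$-blocks leads from $\ell$ to a *branching vertex* $q$. Two plain edges, called *test edges*, lead from $q$ to vertices $q^0$ and $q^i$. From $q^0$, a plain edge followed by a $0$-block leads to $\ell'$. From $q^i$, a plain edge followed by a $0$-block and two $i$-blocks leads to $\ell''$.

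There are no loops, no two edges have the same pair of endpoints, and every vertex meets at most $\Delta$ edges.

For a branching vertex $q$, put $\Omega_q=D_0\cup D_i$ and $\Omega_{q^j}=D_j$ for $j\in\{0,i\}$. For all other vertices put $\Omega_q=\mathbb R^3_+$. A *state* is a pair $(q,r)$ with $r\in\Omega_q\setminus\{0\}$. If $q\ne H$, it moves along an outgoing edge $e=(q,q')$ to $(q',M_er)$. At a branching vertex it takes the edge to $q^j$, where $r\in D_j$.

Encode a configuration $(\ell,k_1,k_2)$ by $(\ell,r)$, with $r$ any positive multiple of $(1,\eta^{2k_1},\eta^{2k_2})$. Increments are then performed correctly. In a test, the branching vertex is reached with $(r_0,r_i,r_{i'})$ proportional to

$$(\eta,\ \eta^{2k_i},\ \eta^{2k_{i'}+2}).$$

If $k_i>0$, then $r\in D_0$, and $\ell'$ is reached with a multiple of $(1,\eta^{2(k_i-1)},\eta^{2k_{i'}})$. If $k_i=0$, then $r\in D_i$, and $\ell''$ is reached with a multiple of $(1,1,\eta^{2k_{i'}})$. Hence the moves from an encoded configuration pass through states only, and they reach $H$ exactly when $\Pi$ does.

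*Step 3: states as vectors.* Define a symmetric matrix $G$ with diagonal $3\times3$ blocks indexed by pairs of vertices:

$$G_{pq}=\begin{cases}I,&p=q,\\ \chi(M_e),&\text{an edge }e\text{ joins }p\text{ and }q,\\ cI,&\text{otherwise.}\end{cases}$$

Here $\chi$ acts on the diagonal entries. If all off-diagonal blocks were $cI$, the least eigenvalue would be at least $1-c$. The difference from that matrix has norm at most $\Delta|\chi(\rho\omega)-c|<1-c$. Thus $G$ is positive definite.

By Lemma 3, for some $N$ there are rational $N\times3$ matrices $X_q$ and $Y$ with

$$X_p^\top X_q=G_{pq},\qquad X_q^\top Y=0,\qquad Y^\top Y=(1-\sigma)(\sigma+\kappa)I.$$

Put $U_q=\sum_pX_p(G^{-1})_{pq}$ and $S=\sum_qU_q$. Then

$$U_q^\top X_q=I,\quad U_p^\top X_q=0\ \ (p\ne q),\quad S^\top X_q=I,\quad U_q^\top Y=0,\quad X_q=\sum_pU_pG_{pq}.$$

Both edges at a vertex $q^j$ are plain, so

$$\rho X_{q^j}=\rho cS+\beta U_{q^j}.\tag{4}$$

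Let $P=\bigcup_qX_q\Omega_q$. Each $x\in P\setminus\{0\}$ equals $X_qr$ for a unique state $(q,r)$. Define

$$x^+=\begin{cases}X_{q'}M_er,&\text{if the state moves along }e=(q,q'),\\ (\sigma X_H+Y)r,&\text{if }q=H.\end{cases}$$

Then $x^+\ne x$, and we claim that

$$\|x-x^+\|^2=\lambda\langle x-x^+,x\rangle.\tag{5}$$

The difference of the two sides is $\|x^+\|^2-(1-\kappa)\langle x,x^+\rangle-\kappa\|x\|^2$. For $M_e=\mathrm{diag}(t_0,t_1,t_2)$, this equals

$$\sum_j\big(t_j^2-(1-\kappa)t_j\chi(t_j)-\kappa\big)r_j^2=0.$$

For $q=H$, it equals $\big(\sigma^2+(1-\sigma)(\sigma+\kappa)-(1-\kappa)\sigma-\kappa\big)\|r\|^2=0$. This proves (5).

By (2) and (5), we shall have $Tx=x^+$ as soon as $v(x)$ is a positive multiple of $x-x^+$.

*Step 4: the matrix $\mathcal A$.* Put $W_q=B_q-\gamma S-bU_q$, where

$$B_q=\begin{cases}X_q-X_{q'}M_e,&e=(q,q')\text{ is the only edge leaving }q,\\ X_q-\rho cS-bU_q,&q\text{ is a branching vertex},\\ (1-\rho)\big(X_H-\frac1{1-\sigma}Y\big),&q=H.\end{cases}$$

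Every $W_q^\top X_p$ is a diagonal matrix. We claim that

$$\text{the diagonal entries of }W_q^\top X_p\text{ are positive if }p=q\text{ and negative if }p\ne q.\tag{6}$$

First evaluate these entries with $\omega$ replaced by $1$, so that $M_e=\rho I$ and $G_{pq}=cI$ for $p\ne q$. For $p=q$, the three cases give

$$1-c-2b,\qquad1-c-3b,\qquad(1-\rho)(1-c)-2b,$$

and each is at least $b$. For $p\ne q$ the value is $-b$, except that it is $-b-\beta$ for $p=q'$ in the first case. Restoring $\omega$ changes each entry by at most $2|\chi(\rho\omega)-c|+1-\omega$, which is less than $b$ by (3). This proves (6).

Let $d_{qj}>0$ be the diagonal entries of $W_q^\top X_q$. For a test edge $e=(q,q^j)$, let $q^{j'}$ be the other successor of $q$, and put

$$\Psi_e=\Psi_{jj'},\qquad u_e(x)=(bU_q-\beta U_{q^j})^\top x.$$

With $e$ running over the test edges, define

$$\Phi(x)=\frac\gamma2\|S^\top x\|^2+\frac b2\sum_q\|U_q^\top x\|^2+\sum_{q,j}\frac{\big((W_q^\top x)_j\big)_+^2}{2d_{qj}}+\frac1{2b}\sum_e\Psi_e(u_e(x)).\tag{7}$$

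We have $b^2+\beta^2\le1$, and each vertex lies on at most two test edges. Therefore

$$\frac{4\delta}b\sum_e\|u_e(x)\|^2\le\frac{8\delta}b\sum_q\|U_q^\top x\|^2=\frac b2\sum_q\|U_q^\top x\|^2.$$

Add the left-hand side to the last term of (7), and subtract it from the second term. Lemmas 3 and 5 then show that $\Phi$ is a hinge sum. Hence $\Phi(x)=\frac12\|(\mathcal Ax)_+\|^2$ for a rational matrix $\mathcal A$. For $\mathcal C=\mathbb R^N$ and $\mathcal Q=\mathbb R^M_-$, we obtain $v=\nabla\Phi$ and $\Gamma=\{\Phi=0\}$.

*Step 5: the gradient on $P$.* Let $x=X_qr$ for a state $(q,r)$. The first two terms of (7) have gradient $\gamma Sr+bU_qr$ at $x$. By (6), the third term has gradient $W_qr$. Together they contribute $B_qr$.

Now let $e=(p,p^j)$ be a test edge. We have $u_e(x)=br$ if $q=p$, and $u_e(x)=-\beta r\in-D_j$ if $q=p^j$. In all other cases $u_e(x)=0$. By Lemma 5, the term of $e$ contributes $(bU_q-\beta U_{q^j})r$ if $q=p$ and $r\in D_j$, and nothing otherwise. In that case, (4) gives

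$$B_qr+(bU_q-\beta U_{q^j})r=(X_q-\rho X_{q^j})r.$$

Consequently,

$$v(x)=x-x^+\quad(q\ne H),\qquad v(x)=\frac{1-\rho}{1-\sigma}(x-x^+)\quad(q=H).\tag{8}$$

Thus $Tx=x^+$ on $P\setminus\{0\}$.

*Step 6: conclusion.* Put

$$z=-S\mathbf 1,\qquad w=Y\mathbf 1,\qquad x^{(k)}=X_{\ell_0}(1,\eta^{2k},1)^\top.$$

Since $X_q^\top z=-\mathbf 1$ and $Y^\top z=0$, formula (8) gives $\langle v(X_qr),z\rangle\le-(1-\rho)\langle\mathbf 1,r\rangle<0$. This is (a).

We have $W_q^\top Y=0$ for $q\ne H$, and $W_H^\top Y=-(1-\rho)(\sigma+\kappa)I$. Hence $\Phi(Yr)=0$ for all $r\in\mathbb R^3_+$. Together with $X_q^\top Y=0$ and $Y^\top z=0$, this proves (b).

By Step 2, the orbit of $x^{(k)}$ stays in $P\setminus\{0\}$ and follows the computation of $\Pi$ until that computation halts. Each move multiplies the norm by at most $\rho$, because $\|X_qr\|=\|r\|$. This proves (c).

If $\Pi$ halts, the orbit reaches $X_Hr$ with all $r_j>0$, and its next point is $\sigma X_Hr+Yr$. This point lies in $\Gamma$ when $\sigma=0$. Its inner product with $w$ is $(1-\sigma)(\sigma+\kappa)\langle\mathbf 1,r\rangle$. This proves (d). $\square$

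**Theorem 1.** *Let $\lambda\in[1,2)$ be rational and let $f=0$. There are an integer matrix $\mathcal A$ and a computable sequence of rational points $x^{(k)}$ with the following property. For $\mathcal C=\mathbb R^N$, $\mathcal Q=\mathbb R^M_-$ and every $\{\zeta_n\}\subset[0,1)$, Algorithm 1 started at $x^{(k)}$ stops if and only if $\Pi$ halts on $k$.*

*In particular, there is a fixed system $\mathcal Ax\le0$ on which it is undecidable whether Algorithm 1 stops from a given rational point.*

**Proof.** Since $\kappa\ge0$, Lemma 6 applies with $\sigma=0$. Multiplying $\mathcal A$ by a positive integer changes neither $\Gamma$ nor $T$, so we may clear denominators. By Lemma 2, the algorithm stops exactly when some $T^nx^{(k)}$ lies in $\Gamma$. By (a), the set $P\setminus\{0\}$ does not meet $\Gamma$. The equivalence now follows from (c) and (d). For the last claim, take $\Pi$ from Lemma 4. $\square$

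Next we impose Slater's condition and cover all rational values of $\lambda$ admitted in [6].

**Theorem 2.** *Let $\lambda\in(0,2)$ be rational and let $\mathcal C$ be the whole space. There are a rational matrix $\mathcal A$, a rational polyhedral cone $\mathcal Q$, a rational linear contraction $f$ of rank at most one, and a computable sequence of rational points $x^{(k)}$ such that*

- *(i) $\mathcal Az\in\operatorname{int}\mathcal Q$ for some $z$;*
- *(ii) for every $\{\zeta_n\}\subset[0,1)$ with $\sum_n\zeta_n=\infty$, Algorithm 1 started at $x^{(k)}$ stops if and only if $\Pi$ halts on $k$.*

*If $\lambda\ge1$, one can take $f=0$ and omit the condition $\sum_n\zeta_n=\infty$. For the program of Lemma 4, stopping is therefore undecidable on these fixed data.*

**Proof.** Apply Lemma 6 with $\sigma=0$ if $\lambda\ge1$, and with $\sigma=1-\lambda/2$ if $\lambda<1$. We first enlarge the orthant without changing the iteration on $P$.

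The hyperplanes $(\mathcal Ax)_i=0$ cut $P$ into finitely many rational polyhedral cones, and $x\mapsto(\mathcal Ax)_+$ is linear on each. Let $p_1,\dots,p_s\in P\setminus\{0\}$ be rational generators of these cones. Put

$$K=\operatorname{cone}\{(\mathcal Ap_1)_+,\dots,(\mathcal Ap_s)_+\},\qquad\mathcal Q=K^\circ\supset\mathbb R^M_-.$$

For $x\in P$, we have $(\mathcal Ax)_+\in K=\mathcal Q^\circ$ and $\mathcal Ax-(\mathcal Ax)_+\in\mathcal Q$, and these two vectors are orthogonal. Lemma 1 gives $(I-\mathrm{proj}_{\mathcal Q})\mathcal Ax=(\mathcal Ax)_+$. Hence $v$ and $T$ are unchanged on $P$, while $\Gamma$ can only grow. Properties (a)–(d) therefore hold for the new cone. By (a),

$$\langle(\mathcal Ap_i)_+,\mathcal Az\rangle=\langle v(p_i),z\rangle<0\qquad(i=1,\dots,s).$$

This proves (i). If $\lambda\ge1$, take $f=0$; then (ii) follows as in Theorem 1.

Let $\lambda<1$. Choose a rational $\alpha>0$ with $\alpha\|w\|\|z\|\le\frac12$, and define

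$$f(x)=\alpha\langle x,w\rangle z.$$

By (b), $f$ vanishes on $P$. If $\Pi$ does not halt on $k$, induction using (c) and Lemma 2(iii) gives $y_n\in P\setminus\{0\}$ for all $n$. So the algorithm does not stop.

Suppose that $\Pi$ halts on $k$ but the algorithm does not stop. Put $a_n=\langle x_n,w\rangle$ and $d_n=\operatorname{dist}(x_n,\Gamma)$. Since $\sigma+\kappa=\lambda/2>0$, property (d) gives $a_m>0$ for some $m$. By (b) and Lemma 2(ii),

$$a_{n+1}\ge\langle y_n,w\rangle=(1-\zeta_n)a_n>0\qquad(n\ge m).\tag{9}$$

By (i), $\Gamma$ contains a closed ball with centre $z$ and some radius $R>0$. Since $\Gamma$ is a convex cone, for $n\ge m$ it also contains the ball with centre $(1-\zeta_n)\mathrm{proj}_\Gamma(x_n)+\zeta_n\alpha a_nz$ and radius $\zeta_n\alpha a_nR$. The point $y_n$ lies outside $\Gamma$, at distance $(1-\zeta_n)d_n$ from this centre. Using Lemma 2(ii) again, we obtain

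$$d_{n+1}\le\operatorname{dist}(y_n,\Gamma)\le(1-\zeta_n)d_n-\zeta_n\alpha Ra_n.\tag{10}$$

Dividing (10) by (9) yields

$$0\le\frac{d_{n+1}}{a_{n+1}}\le\frac{d_n}{a_n}-\alpha R\zeta_n\qquad(n\ge m).$$

This contradicts $\sum_n\zeta_n=\infty$. $\square$

For $f=0$ and conic data, the range $1\le\lambda<2$ is exact. The argument at the endpoint $\lambda=2$ is adapted from Motzkin and Schoenberg [7].

**Corollary 1.** *Fix a rational $\lambda\in(0,2]$ and let $f=0$. Consider rational $\mathcal A$ and $x_0$, and rational polyhedral cones $\mathcal C,\mathcal Q$ with $\operatorname{int}\Gamma\ne\emptyset$.*

- *(i) If $\lambda<1$, Algorithm 1 stops if and only if $x_0\in\Gamma$.*
- *(ii) If $1\le\lambda<2$, it is undecidable whether Algorithm 1 stops.*
- *(iii) If $\lambda=2$, Algorithm 1 always stops.*

**Proof.** By Lemma 2(iii), we may take $\zeta_n=0$, so that $x_n=T^nx_0$. If $\lambda<1$ and $x\notin\Gamma$, then $\langle v(x),Tx\rangle=(1-\lambda)\langle v(x),x\rangle>0$. Lemma 2(i) gives $Tx\notin\Gamma$, which proves (i). Part (ii) follows from Theorem 2.

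For (iii), replace $\mathcal A$ by $x\mapsto(\mathcal Ax,x)$, $\mathcal Q$ by $\mathcal Q\times\mathcal C$, and $\mathcal C$ by the whole space. This leaves $T$ unchanged. Suppose that no $x_n$ lies in $\Gamma$, and let $\Gamma$ contain the ball with centre $z$ and radius $R>0$. Lemma 2(i) gives $\langle v(x_n),z\rangle\le-R\|v(x_n)\|$, so

$$\langle x_{n+1}-x_n,z\rangle\ge R\|x_{n+1}-x_n\|.$$

The sequence is bounded by Lemma 2(ii). Hence it has finite length and converges to some $\bar x$. Since $\|x_{n+1}-x_n\|\ge2\operatorname{dist}(\mathcal Ax_n,\mathcal Q)/\|\mathcal A\|$, we have $\bar x\in\Gamma$.

For large $n$, every constraint of $\mathcal Q$ active at $\mathrm{proj}_{\mathcal Q}(\mathcal Ax_n)$ is active at $\mathcal A\bar x$. The residual $(I-\mathrm{proj}_{\mathcal Q})\mathcal Ax_n$ is a combination of the normals of those constraints, so $\langle v(x_n),\bar x\rangle=0$. By (2) with $\lambda=2$, the distance $\|x_n-\bar x\|$ is eventually constant. It must then be zero, a contradiction. $\square$

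When $\zeta_n=0$, $\vartheta=1$ and $\mathcal C$ is the whole space, Algorithm 1 coincides with the methods of [2,4]. For a system $\mathcal Ax\le0$, it reads

$$x_{n+1}=x_n-\frac\tau2\,\frac{\|(\mathcal Ax_n)_+\|^2}{\|\mathcal A^\top(\mathcal Ax_n)_+\|^2}\,\mathcal A^\top(\mathcal Ax_n)_+,\tag{11}$$

where we put $x_{n+1}=x_n$ once $\mathcal Ax_n\le0$.

**Corollary 2.** *For each rational $\tau\in[2,4)$, there is an integer matrix for which it is undecidable whether (11) reaches a solution from a given rational point. For each rational $\tau\in(0,4)$, there is an integer matrix for which it is undecidable whether (11) converges to the minimum-norm solution $0$ from a given rational point.*

**Proof.** The first claim is Theorem 1 with $\lambda=\tau/2$. For the second, apply Lemma 6 with $\sigma=1-\lambda/2$ to the program of Lemma 4, and clear denominators. If the program does not halt on $k$, the iterates from $x^{(k)}$ tend to $0$ by (c). If it halts, then (d) and Lemma 2(ii) give $\langle x_n,w\rangle\ge\langle x_m,w\rangle>0$ for all $n\ge m$. $\square$

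**Remark 2.** On the undecidable instances of Theorems 1 and 2, no computable function of the initial point bounds the length of the runs that stop, since such a bound would decide stopping. The infinite runs used in the proofs nevertheless converge linearly. The results concern the exact test $v(y_n)=0$, and we have not tried to minimize the dimension. We do not settle the case of $\lambda<1$ with $f=0$ and polyhedral sets that are not cones.
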